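# Online Regression with Contractive Simple RNNs of Any Width: The Minimax Regret Exponent and a Separation from LSTMs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simple recurrent neural networks (SRNNs) are often trained under a spectral norm constraint that makes them contractive. We determine how hard it is to predict as well as the best such network of any width. We consider tanh SRNNs whose recurrent and input matrices have spectral norm at most $\lambda\in[1/2,1)$ and whose output vector has norm at most one. Inputs have arbitrary dimension and Euclidean norm at most $X\ge1$, and targets lie in $[-1,1]$. With $\tau=1/(1-\lambda)$, we prove that the minimax squared-loss regret over $T$ rounds is

$$T^{\,1-\Theta(1/q)},\qquad q=\sqrt{\tau}\,\ln(\tau X),$$

up to factors polynomial in $\tau$, $X$ and $\ln T$. Our learner is not computationally efficient, and our lower bound uses input dimension proportional to $T$. The square root comes from a limit on how fast a tanh network can route its gradient. Gates are not subject to this limit. For large integer $\tau$, we show that some exponentially wide LSTM with contraction factor $1-1/\tau$ cannot be approximated to accuracy $2^{-13}\tau^{-1/2}$ by any SRNN with recurrent norm at most one, unless the SRNN's input or output weights have norm $\exp(\Omega(\tau^{1/3}))$.

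## I. Introduction

### A. Preliminaries

In online regression, a learner predicts each target before observing it. Recurrent networks are natural models for this task, and long short-term memory networks (LSTMs) [19] are the usual choice. Vural et al. [1] proposed using SRNNs instead. They bound the spectral norms of the hidden weights by $\lambda<1$ and train with Windowed Online Gradient Descent (WOGD). In their experiments, the resulting networks perform about as well as LSTMs.

The guarantee in [1] concerns local regret [2], which measures the gradients of a windowed loss. It leaves open two questions about prediction. First, how quickly can any learner approach the loss of the best network in the constraint set? Second, is that set as expressive as LSTMs of the same stability?

We answer both questions for unrestricted width and input dimension. Thus, the answers describe the effect of the norm constraint itself.

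### B. Prior Art and Comparison

Generalization bounds for recurrent networks typically depend on the width or on norms stronger than the spectral norm [4], [5]. Size-independent bounds for feedforward networks usually require Frobenius constraints [6], [7].

The closest work is by Vardi, Shamir and Srebro [8]. For one hidden layer, they show that spectral constraints do not suffice for ReLU, but do suffice when the power series of the activation converges on the whole range of preactivations. Their extension to deep networks covers power activations. An unrolled tanh SRNN satisfies neither condition.

Miller and Hardt [3] approximate contractive recurrent models by truncated ones. Pan, Hutter and Bölcskei [9] compute the metric entropy of Lipschitz fading-memory systems. Dogariu, Brahmbhatt and Hazan [10] predict nonexpansive systems with bounds that depend on a condition number of a linear lifting. Without bounds on the output weights, echo state networks are universal for fading-memory filters [11]. To our knowledge, no earlier work determines the regret exponent of spectrally constrained SRNNs.

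Several of our ideas come from other fields. The switch in our lower bound adapts interaction-free measurement and the quantum Zeno effect [12], [13]. Our use of Hadamard matrices follows Bernstein and Vazirani [14]. The quadratic relation between bomb query complexity and quantum query complexity [15] suggested the square root. The upper bound adapts the exponential weight method for heat kernels [16], and describes experts by their corrections as in [17]. No result from quantum computing is used in the proofs.

### C. Contributions

- We prove that, at each lag, few units of a contractive SRNN can receive a large gradient, even when each unit is given its most favorable input sequence (Theorem 1).
- We give a computationally inefficient learner whose regret is $T^{1-\Omega(1/q)}$ up to the factors above, for every width and input dimension (Theorem 2).
- We prove a matching lower bound for all learners, in input dimension $8T$ (Theorem 3). Both the square root and the logarithm in $q$ are necessary.
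- We separate norm-bounded nonexpansive SRNNs of any width from exponentially wide contractive LSTMs (Theorem 4).

### D. Organization of the Paper

Section II defines the problem. Section III develops the learner and its regret bound. Section IV presents the lower bound and the comparison with LSTMs, and Section V concludes. The proofs are in the appendices.

## II. Model and Problem Definition

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C,C',C_0$ denote positive absolute constants.

An SRNN of width $n_h$ with inputs $x_t\in\mathbb R^{n_x}$ computes

$$h_t=\tanh(Wh_{t-1}+Ux_t),\qquad f_t=\vartheta^Th_t,\qquad h_0=0. \tag{1}$$

As in [1], a bias is represented by a constant input coordinate. Let $\mathcal F_\lambda$ contain the networks of all widths with

$$\|W\|\le\lambda,\qquad\|U\|\le\lambda,\qquad\|\vartheta\|\le1 .$$

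These are the constraints of [1].

At round $t$, the learner sees $x_t$ with $\|x_t\|\le X$, predicts $\hat d_t$, and then sees $d_t\in[-1,1]$. Its loss is $\ell(d_t,\hat d_t)=\frac12(d_t-\hat d_t)^2$. The minimax regret is

$$R_T(\lambda,X)=\sup_{n_x}\ \inf_{\text{learner}}\ \sup_{(x_t,d_t)}\ \mathbb E\Big[\sum_{t=1}^T\ell(d_t,\hat d_t)-\inf_{f\in\mathcal F_\lambda}\sum_{t=1}^T\ell(d_t,f_t)\Big],$$

where the expectation is over the learner's randomness. For $\lambda\in[1/2,1)$ and $X\ge1$, we set

$$\tau=\frac1{1-\lambda},\qquad q=\sqrt\tau\,\ln(\tau X),\qquad\Gamma=\tau X\ln(eT)\ge2 .$$

## III. Algorithm Development

### A. Online Learning Approach

Our plan is to replace an arbitrarily wide network by one with few nonlinear units, and then to compete with all such networks.

Fix a depth $m$ and a set $S\subseteq\{0,\dots,m-1\}\times\{1,\dots,n_h\}$. On a window $u=(x_t,\dots,x_{t-m+1})$, the *unrolled network* starts from $h^{(m)}=0$ and computes

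$$z^{(k)}=Wh^{(k+1)}+Ux_{t-k},\qquad h^{(k)}_i=\begin{cases}\tanh z^{(k)}_i,&(k,i)\in S,\\ z^{(k)}_i,&(k,i)\notin S.\end{cases}$$

Its output is $f_S(u)=\vartheta^Th^{(0)}$. We write $f_{\rm all}$ when $S$ contains every pair, and we set $x_t=0$ for $t\le0$.

A unit can be made linear if the gradient reaching it is small for every input. We therefore begin by counting the units for which this fails.

### B. Properties of the Backpropagated Gradient

Let $\mathcal D(B)$ be the set of diagonal matrices $D$ with $0\preceq D\preceq I$ and $\|I-D\|_F\le B$. It contains the derivative of $\tanh$ at every preactivation vector of norm at most $B$. Define

$$G_{k,i}=\sup_{D_0,\dots,D_{k-1}\in\mathcal D(B)}\big|(W^TD_{k-1}\cdots W^TD_0\,\vartheta)_i\big| .$$

The supremum is taken separately for each unit $i$, so a bound on the norm of each gradient does not control $\sum_iG_{k,i}^p$. We use the following estimate.

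**Lemma 1.** Let $Q\succ0$ and $0\preceq D\preceq I$ satisfy $\|Q^{-1/2}DQ^{1/2}\|\le e^L$, where $L\ge1$. For every $p\ge4L$,

$$\|Q^{-1/p}DQ^{1/p}\|\le\exp(52L^2/p^2).$$

*Proof.* See Appendix B.

Interpolation alone gives $\exp(2L/p)$. The improvement to $1/p^2$ uses $D\succeq0$, which holds because $\tanh$ is increasing. This improvement is the source of $\sqrt\tau$.

**Theorem 1.** Let $\|W\|\le\lambda$ with $\lambda\in(0,1]$, and let $\|\vartheta\|\le1$. Suppose that $\delta\in(0,1]$, $L\ge1$, $e^L\ge1+B\sqrt{2/\delta}$ and $p\ge4L$. Then, for every width and every $k\ge0$,

$$\sum_iG_{k,i}^p\le\lambda^{kp}\exp\Big(\delta k+\frac{52kL^2}{p}\Big). \tag{2}$$

In particular, if $\lambda\in[1/2,1)$, $B=\tau X$ and $p=24q$, then $\sum_iG_{k,i}^p\le1$.

*Proof.* See Appendix C.

**Lemma 2.** Under the assumptions of (2), suppose that $\|U\|\le1$ and $B\ge X\sum_{k<m}\lambda^k$. For every $\varepsilon\in(0,1)$, there is a set $S$ such that $|f_S-f_{\rm all}|\le\varepsilon$ on all windows of inputs of norm at most $X$, and

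$$|S|\le\Big(\frac{mB^2}{\varepsilon}\Big)^p\sum_{k<m}\sum_iG_{k,i}^p .$$

*Proof.* See Appendix D.

### C. Main Algorithm

An *expert* is a deterministic rule that maps the windows seen so far to a prediction.

**Lemma 3.** Given $N,m,T\ge1$, $X\ge1$ and $\varepsilon\in(0,1)$, there is a finite set $\mathcal E$ of experts with

$$\ln|\mathcal E|\le6(N+1)^3m^2X^2\varepsilon^{-2}\ln(2T+1)$$

and the following property. Take any $T$ windows of inputs of norm at most $X$, and any unrolled network with $\|W\|,\|U\|,\|\vartheta\|\le1$ and $|S|\le N$. Then some expert is within $\varepsilon$ of $f_S$ on all $T$ windows.

*Proof.* See Appendix D.

**Algorithm 1: Exponential Weights over Pruned Networks**

1. Set $p=24q$ and $\varepsilon=\Gamma^6T^{-1/(3p+3)}$. If $\varepsilon\ge1$, always predict $0$.
2. Otherwise, set $m=\lceil\tau\ln(\tau X/\varepsilon)\rceil$ and $N=\lfloor m(m\tau^2X^2/\varepsilon)^p\rfloor$.
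3. Form the experts of Lemma 3, and clip their predictions to $[-1,1]$.
4. At each round, predict their weighted average. An expert with past cumulative loss $\mathcal L$ has weight proportional to $e^{-\mathcal L/4}$.

**Theorem 2.** Let $\lambda\in[1/2,1)$ and $X\ge1$. For every input dimension and every data sequence, the regret of Algorithm 1 against $\mathcal F_\lambda$ is at most

$$7\,\Gamma^6\,T^{\,1-1/(76q)} .$$

*Proof.* See Appendix E.

**Remark 1.** The learner is deterministic, so the bound also holds for adaptively chosen data. It applies to the input domain $[-1,1]^{n_x}$ of [1] with $X=\sqrt{n_x}$, and the exponent then depends only logarithmically on $n_x$. Algorithm 1 enumerates its experts, so Theorem 2 is a statement about attainable loss and not about running time.

**Remark 2.** The proof does not use analyticity of the activation. It applies unchanged to any $\sigma$ with $|\sigma|\le1$, $\sigma(0)=0$, $\sigma'(0)=1$, $0\le\sigma'\le1$, and a 1-Lipschitz derivative.

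## IV. Lower Bound and Comparison with LSTMs

### A. A Matching Lower Bound

The inputs can only attenuate a small signal passing through a tanh unit. Nevertheless, repeated attenuation can control the sign of that signal with little loss. In the next lemma, a *control* is a sequence of vectors, fixed in advance, that is added to the preactivations.

**Lemma 4.** Let $\lambda\in[1/2,1)$ and $K=\lceil64\sqrt\tau\rceil$. There is a layered network of tanh and linear units, called a *switch*, whose connections between consecutive layers have spectral norm at most $\lambda$. It has a linear entry unit and, $K$ layers later, a linear exit unit. It has two modes:

- *Open:* the control is zero.
- *Blocked:* the control has norm at most $200/\sqrt K$ at each step, and starts $K-1$ steps before the entry.

In both modes, entry value zero gives exit value zero. At entry value zero, the derivative of the exit with respect to the entry is $-\lambda^K$ in the open mode, and lies in $[\lambda^K(1-27/K),\lambda^K]$ in the blocked mode.

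*Proof.* See Appendix F.

A switch loses a fraction $O(K/\tau+1/K)=O(\tau^{-1/2})$ of the signal. Its control is so small that order $X^2K$ switches can operate together. Such a group routes one of order $X^2K$ signals to a common output. These two facts produce the two factors in $q$.

**Theorem 3.** For all $\lambda\in[1/2,1)$, $X\ge1$ and $T\ge1$,

$$R_T(\lambda,X)\ge\Gamma^{-C}\,T^{\,1-C/q}.$$

The bound holds in input dimension $8T$, for randomized learners and data fixed in advance.

*Proof.* See Appendix G.

**Remark 3.** Theorems 2 and 3 determine the exponent up to absolute constants. They also show that the worst-case average regret of every learner, including WOGD, remains at least an inverse polynomial in $\tau X$ for all $T\le e^q$. Polynomial dependence on $\tau$, as in the local regret bound of [1], is therefore impossible for width- and dimension-independent bounds on prediction regret.

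### B. A Separation from LSTMs

We use the LSTM without peepholes or biases:

$$c_t=\phi_t\odot c_{t-1}+\iota_t\odot\tanh(W_gh_{t-1}+U_gx_t),\qquad h_t=o_t\odot\tanh c_t .$$

Here $\odot$ is the entrywise product, the output is $\vartheta^Th_t$, and the initial state is zero. Each of the gates $\phi_t,\iota_t,o_t$ is the logistic function of a linear map of $(h_{t-1},x_t)$.

Our gates will depend only on $x_t$. We call such an LSTM *$\lambda$-contractive* if, for all inputs, the map $c_{t-1}\mapsto c_t$ is $\lambda$-Lipschitz in the Euclidean norm. For the SRNN (1), the same requirement on $h_{t-1}\mapsto h_t$ is equivalent to $\|W\|\le\lambda$.

**Theorem 4.** For every sufficiently large integer $\tau$, there is a $(1-1/\tau)$-contractive LSTM with $2^{\tau+1}-1$ units, and with all weight norms at most $2\sqrt\tau\ln\tau$, that has the following property. Every SRNN (1), of any width, with

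$$\|W\|\le1,\qquad\|U\|,\|\vartheta\|\le\exp(c\tau^{1/3})$$

differs from the LSTM by more than $2^{-13}\tau^{-1/2}$ on some sequence of $2\tau+1$ inputs in the unit ball.

*Proof.* See Appendix H.

**Remark 4.** Theorem 4 compares fixed networks, and its LSTM is selected by counting. It does not concern learners that keep changing their weights, nor does it contradict the experiments of [1] with small LSTMs. It shows that additional width cannot, in general, compensate for removing the gates under the spectral constraint.

## V. Conclusion

For contractive tanh SRNNs of unrestricted width and input dimension, the minimax regret is $T^{1-\Theta(1/q)}$ with $q=\sqrt\tau\ln(\tau X)$, up to factors polynomial in $\tau$, $X$ and $\ln T$. The upper bound limits how fast attenuation can route a gradient, and the lower bound attains this speed. The same limit separates these networks from contractive LSTMs. Our constants are large, and we leave open whether a polynomial-time learner can attain the exponent.

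## Appendix A: Preliminaries for the Proofs

We write $\operatorname{dg}(Q)$ for the diagonal part of $Q$, and use four standard facts.

**(P1)** Let $P,Q\succ0$, $\|A\|\le1$ and $\|P^{-1/2}AQ^{1/2}\|\le e^L$. Then $\|P^{-z}AQ^z\|\le e^{2L\operatorname{Re}z}$ for $0\le\operatorname{Re}z\le1/2$. This is Hadamard's three-lines theorem, since imaginary powers of $P$ and $Q$ are unitary.

**(P2)** If $Q\succeq0$ and $V=\operatorname{diag}(v)$, then $VQV\preceq\|v\|^2\operatorname{dg}(Q)$. Indeed, the entrywise product of $\|v\|^2I-vv^T$ and $Q$ is positive semidefinite by the Schur product theorem.

**(P3)** For real $z$, we have $|\tanh z|\le|z|$, $0\le1-\tanh'z\le|z|$, $|z-\tanh z|\le z^2/2$ and $|\tanh''z|\le1$. For $z\ge0$, we have $\tanh z\ge z(1-z^2/3)$.

**(P4)** On $[-1,1]$, the loss $\ell$ is 2-Lipschitz and $\frac14$-exp-concave in the prediction. Hence the rule in step 4 of Algorithm 1 has regret at most $4\ln|\mathcal E|$ against every clipped expert [18, Sec. 3.3].

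## Appendix B: Proof of Lemma 1

Let $F(z)=Q^{-z}DQ^z$. Since $F(z)^*=F(-\bar z)$, (P1) gives $\|F(z)\|\le e^{2L|\operatorname{Re}z|}$ for $|\operatorname{Re}z|\le1/2$. Thus $\|F(z)\|\le e$ on the disc $|z|\le1/(2L)$. By Cauchy's estimate,

$$F(z)=D+\sum_{j\ge1}F_jz^j,\qquad\|F_j\|\le e(2L)^j .$$

Put $\mu=1/p$ and $s=2L\mu\le1/2$. At $z=\mu$, the terms with $j\ge2$ have total norm at most $2es^2$.

The matrix $F_1=D\ln Q-(\ln Q)D$ is skew-symmetric. For a real unit vector $\psi$, we therefore have $\langle\psi,F_1\psi\rangle=0$, and

$$\begin{aligned}\|(D+\mu F_1)\psi\|^2&=\|D\psi\|^2-2\mu\langle(I-D)\psi,F_1\psi\rangle+\mu^2\|F_1\psi\|^2\\&\le\|D\psi\|^2+\|(I-D)\psi\|^2+2\mu^2\|F_1\|^2\\&\le1+2e^2s^2 .\end{aligned}$$

The last step uses $D^2+(I-D)^2\preceq I$. Hence

$$\|F(\mu)\|\le1+(e^2+2e)s^2\le1+13s^2\le\exp(52L^2/p^2).\qquad\blacksquare$$

## Appendix C: Proof of Theorem 1

Replacing $W$ by $W/\lambda$, we may assume $\lambda=1$. Fix $\zeta>0$, and define

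$$Q_0=\vartheta\vartheta^T+\zeta I,\qquad\tilde Q_k=Q_k+\delta\operatorname{dg}(Q_k),\qquad Q_{k+1}=W^T\tilde Q_kW+\zeta I .$$

These matrices do not depend on $D_0,D_1,\dots$. Since $\operatorname{tr}Q_{k+1}\le(1+\delta)\operatorname{tr}Q_k+n_h\zeta$, we have $\limsup_{\zeta\to0}\operatorname{tr}Q_k\le e^{\delta k}$.

Observe that $\operatorname{dg}(\tilde Q_k)=(1+\delta)\operatorname{dg}(Q_k)\preceq(2/\delta)\tilde Q_k$. For $D\in\mathcal D(B)$ and $V=I-D$, (P2) then gives $V\tilde Q_kV\preceq(2B^2/\delta)\tilde Q_k$. Therefore

$$\|\tilde Q_k^{-1/2}D\tilde Q_k^{1/2}\|\le1+B\sqrt{2/\delta}\le e^L .$$

Let $\mu=1/p$. Lemma 1 yields

$$\|\tilde Q_k^{-\mu}D\tilde Q_k^\mu\|\le\exp(52L^2/p^2). \tag{3}$$

Since $Q_k\preceq\tilde Q_k$ and $W^T\tilde Q_kW\preceq Q_{k+1}$, (P1) with $L=0$ gives

$$\|\tilde Q_k^{-\mu}Q_k^\mu\|\le1,\qquad\|Q_{k+1}^{-\mu}W^T\tilde Q_k^\mu\|\le1. \tag{4}$$

Let $g_0=\vartheta$ and $g_{k+1}=W^TD_kg_k$. We have $\|Q_0^{-\mu}g_0\|\le\|\vartheta\|^{1-2\mu}\le1$. By (3), (4) and induction,

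$$\|Q_k^{-\mu}g_k\|\le\exp(52kL^2/p^2).$$

The Cauchy–Schwarz inequality and the concavity of $t\mapsto t^{2\mu}$ now give

$$|g_{k,i}|\le\big((Q_k^{2\mu})_{ii}\big)^{1/2}\|Q_k^{-\mu}g_k\|\le\big((Q_k)_{ii}\big)^{\mu}\exp(52kL^2/p^2).$$

The right side does not depend on the matrices $D_j$. Taking the supremum, raising to the power $p$, summing over $i$ and letting $\zeta\to0$ proves (2).

For the last claim, take $\delta=1/\tau$ and $L=3\ln(\tau X)$. Since $\tau\ge2$, we have $L\ge1$ and $1+\tau X\sqrt{2\tau}\le(\tau X)^3$. Also $p=8\sqrt\tau L\ge16$. Using $\lambda\le e^{-1/\tau}$, the logarithm of the right side of (2) is at most

$$\frac k\tau\Big(-p+1+\frac{52p}{64}\Big)\le0.\qquad\blacksquare$$

## Appendix D: Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Put $\theta=\varepsilon/(mB^2)$ and $S=\{(k,i):k<m,\ G_{k,i}>\theta\}$. The bound on $|S|$ is Markov's inequality.

For $s\in[0,1]$, give each unit outside $S$ the activation $(1-s)z+s\tanh z$. The resulting output $f^{(s)}$ moves from $f_S$ to $f_{\rm all}$. By (P3), every preactivation vector has norm at most $B$, and every activation derivative lies in $\mathcal D(B)$. Hence $|\partial f^{(s)}/\partial h^{(k)}_i|\le G_{k,i}$, and

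$$\Big|\frac{df^{(s)}}{ds}\Big|\le\sum_{(k,i)\notin S}G_{k,i}\,\big|z^{(k)}_i-\tanh z^{(k)}_i\big|\le\frac{\theta mB^2}{2}\le\varepsilon .$$

Integrating over $s$ completes the proof. $\blacksquare$

**Proof of Lemma 3.** Number the tanh units $1,\dots,N$ by decreasing lag, adding unused units if needed. Call the output $z_{N+1}$. Eliminating the linear units gives

$$z_j=\langle w_j,u\rangle+\sum_{l<j}A_{jl}\tanh z_l,\qquad j=1,\dots,N+1. \tag{5}$$

All coefficients arise from products of $W$, $U$, $\vartheta$ and coordinate projections. Thus $|A_{jl}|\le1$, and each of the $m$ blocks of $w_j$ has norm at most one. In particular, $\|w_j\|^2\le m$, while $\|u\|^2\le mX^2$.

Adding a disturbance to one equation in (5) amounts to perturbing one preactivation of the unrolled network, or its output. All subsequent maps are 1-Lipschitz. Therefore disturbances of size at most $\eta=\varepsilon/(N+1)$ in all equations change the output by at most $\varepsilon$.

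An expert evaluates (5) with approximate coefficients. It takes each $A_{jl}$ from a grid of spacing $\eta/N$. Rounding to this grid causes a disturbance of at most $\eta/2$ per equation.

For each $j$, the expert also keeps a vector $\hat w_j$, initially zero, and a list of pairs (round, sign). For each pair listed for round $t$, it adds $\pm\eta u_t/(2mX^2)$ to $\hat w_j$ before predicting.

Given the network and the windows, construct the list as follows. As long as $|\langle\hat w_j-w_j,u_t\rangle|>\eta/2$, add a correction of the opposite sign. Each correction decreases $\|\hat w_j-w_j\|^2$ by at least $\eta^2/(4mX^2)$. So at most $4m^2X^2/\eta^2$ corrections are needed over all rounds. The resulting expert has disturbances of at most $\eta$.

Let $\mathcal E$ contain all choices of grid values and of lists of this length or less. Then

$$\ln|\mathcal E|\le(N+1)\frac{4m^2X^2}{\eta^2}\ln(2T+1)+(N+1)^2\ln\frac{2(N+1)^2}{\varepsilon}.$$

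The last logarithm is at most $2(N+1)/\varepsilon$, which gives the stated bound. $\blacksquare$

## Appendix E: Proof of Theorem 2

If $\varepsilon\ge1$, the regret is at most $T/2\le\varepsilon T$. Suppose $\varepsilon<1$, and fix $f\in\mathcal F_\lambda$.

Its states have norm at most $\tau X$, so truncation to depth $m$ changes its output by at most $\lambda^m\tau X\le\varepsilon$. By Theorem 1 and Lemma 2, a further error of $\varepsilon$ reduces it to at most $N$ tanh units. By Lemma 3, some expert is within $3\varepsilon$ of $f_t$ at every round. Clipping $f_t$ cannot increase its loss. By (P4), the regret is at most

$$6\varepsilon T+4\ln|\mathcal E| .$$

Since $\varepsilon\ge1/T$, we have $m\le\Gamma^3$ and $N+1\le\Gamma^4(\Gamma^5/\varepsilon)^p\le(\Gamma^6/\varepsilon)^p$. Also $\ln(2T+1)\le\Gamma$. Thus

$$\ln|\mathcal E|\le6(\Gamma^6/\varepsilon)^{3p+2}=6\,T^{1-1/(3p+3)}.$$

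In either case, the regret is at most $(6\Gamma^6+24)T^{1-1/(3p+3)}$. Finally, $\Gamma^6\ge64$, and $3p+3\le76q$ because $q\ge\sqrt2\ln2$. $\blacksquare$

## Appendix F: Proof of Lemma 4

*Construction.* Put $\varphi=\pi/K$, $\gamma=K^{-1/2}$ and $R=4/\gamma$. Layers $0,\dots,K$ each have three units, with coordinate vectors $\mathbf a$ (linear), $\mathbf s$ (tanh) and $\mathbf r$ (linear). The entry and exit are the $\mathbf a$ units of layers $0$ and $K$. Define

$$\mathbf b=\cos\gamma\,\mathbf s+\sin\gamma\,\mathbf r,\qquad\mathbf b^\perp=-\sin\gamma\,\mathbf s+\cos\gamma\,\mathbf r .$$

Consecutive layers are connected by $\lambda O$, where $O$ is the orthogonal matrix with

$$O\mathbf a=\cos\varphi\,\mathbf a+\sin\varphi\,\mathbf b,\qquad O\mathbf b=-\sin\varphi\,\mathbf a+\cos\varphi\,\mathbf b,\qquad O\mathbf b^\perp=-\mathbf b^\perp .$$

The $\mathbf r$ unit of layer $0$ is the last of a chain of $K$ linear units connected with weight $\lambda$. The $\mathbf s$ unit of layer $0$ receives nothing.

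*Open mode.* At entry value zero, all units are zero. The derivative is $\lambda^K\langle\mathbf a,O^K\mathbf a\rangle=-\lambda^K$.

*Blocked mode: the control.* At entry value zero, we make the $j$th chain unit equal to $jR/K$. In layer $j$, we make the $\mathbf a$ unit zero and the $\mathbf r$ unit $(-1)^jR$. No control is applied to the $\mathbf s$ units.

Since $K/\tau\le46$, we have $(1-\lambda)R\le184\gamma$. The chain therefore needs controls of size at most $R/K+184\gamma=188\gamma$.

Now consider a layer with state $h=\omega\mathbf s\pm R\mathbf r$, where $|\omega|\le1$. We have $|\langle\mathbf b,h\rangle|\le5$. Hence $Oh$ is within distance $5\varphi\le2\gamma$ of

$$(\omega\cos2\gamma\pm R\sin2\gamma)\,\mathbf s+(\omega\sin2\gamma\mp R\cos2\gamma)\,\mathbf r .$$

The $\mathbf r$ coefficient here differs from $\mp R$ by at most $2\gamma+2R\gamma^2=10\gamma$. The control for the next layer thus has norm at most $(184+10+2+2)\gamma\le200\gamma$.

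Moreover, $R\sin2\gamma\ge7.9$. The next $\mathbf s$ preactivation therefore has magnitude at least $\frac12(7.9-1-2\gamma)>1$. So the derivative $\kappa_j$ of the tanh unit in layer $j$ lies in $[0,1/2]$ for $j=1,\dots,K$.

*Blocked mode: the derivative.* After removing the factor $\lambda^j$, the derivative of layer $j$ with respect to the entry satisfies

$$\psi_0=\mathbf a,\qquad\psi_j=O\psi_{j-1}-(1-\kappa_j)u_j\mathbf s,\qquad u_j=\langle\mathbf s,O\psi_{j-1}\rangle .$$

Set $u_0=\kappa_0=0$, and write $\psi_j=\alpha_j\mathbf a+\beta_j\mathbf b+\beta_j'\mathbf b^\perp$. Since $\mathbf s=\cos\gamma\,\mathbf b-\sin\gamma\,\mathbf b^\perp$,

$$\kappa_ju_j=\beta_j\cos\gamma-\beta_j'\sin\gamma,\qquad u_{j+1}=(\alpha_j\sin\varphi+\beta_j\cos\varphi)\cos\gamma+\beta_j'\sin\gamma .$$

Add these equations and use $\alpha_{j+1}=\alpha_j\cos\varphi-\beta_j\sin\varphi$. This gives

$$\alpha_j-\alpha_{j+1}=\frac{\tan(\varphi/2)}{\cos\gamma}\,(\kappa_ju_j+u_{j+1}).$$

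For $K\ge64$, we have $\frac32\tan(\varphi/2)/\cos\gamma\le\varphi$. Summing over $j$,

$$1-\alpha_K\le\varphi\sum_{j=1}^K|u_j|\le\varphi\Big(K\sum_{j=1}^Ku_j^2\Big)^{1/2}.$$

On the other hand, $\|\psi_j\|^2=\|\psi_{j-1}\|^2-(1-\kappa_j^2)u_j^2$. Hence $\alpha_K\le1$ and

$$\frac34\sum_ju_j^2\le1-\alpha_K^2\le2(1-\alpha_K).$$

Combining the last two displays yields $1-\alpha_K\le\frac83\varphi^2K\le27/K$. $\blacksquare$

## Appendix G: Proof of Theorem 3

*Linear units may be used.* Replace each linear unit by $r$ tanh copies. Let $E$ be the isometry that maps its coordinate vector to $r^{-1/2}$ times the sum of the copies, and fixes the other coordinate vectors. The weights $EWE^T$, $EU$, $E\vartheta$ satisfy the same norm bounds. They implement the original network with $\sqrt r\tanh(z/\sqrt r)$ in place of the identity. As $r\to\infty$, the outputs converge on any finite sequence. Since regret involves an infimum over $\mathcal F_\lambda$, we may use linear units.

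*Small cases.* Let $x_1$ be a coordinate vector and $d_1$ a random sign, with all later data zero. Comparing with a single unit with $W=0$ and $U=\pm\lambda x_1^T$ gives

$$R_T\ge\tfrac12\tanh(1/2)\ge\Gamma^{-3}.$$

For large enough $C$, this proves the theorem whenever $\tau X\le C_0$ or $T\le\Gamma^{C'}$, for any fixed $C_0$ and $C'$.

Let $M$ be the largest power of two not exceeding $10^{-6}X^2K$. For $C_0$ large and $\tau X>C_0$, we have $M\ge\max\{2,(\tau X)^{1/4}\}$. Put $\bar k=(K+2)(1+\log_2T)$. Both $M$ and $\bar k$ are bounded by absolute powers of $\Gamma$, so we may assume $M\bar k\le T$. Let $J\ge1$ be the largest integer with $M^J\bar k\le T$.

*The network.* Take an $M$-ary tree of depth $J$, with one linear unit per node. Give each internal node $M$ switches. Let $H$ be an orthogonal $M\times M$ Hadamard matrix, with entries $\pm M^{-1/2}$.

The entries of a node's switches receive $\lambda H$ times the vector of its children. The node receives $\lambda M^{-1/2}$ times the sum of their exits. Each unit is a source in at most one connection block and a target in at most one. Hence $\|W\|\le\lambda$. The vector $\vartheta$ selects the root.

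There are at most $2M^J(4K+3)\le8T$ units. Give each unit its own input coordinate. Let $U$ be diagonal, with entry $\lambda y_v$ at leaf $v$ and $\lambda$ elsewhere, where the $y_v$ are independent random signs.

*The inputs.* We use one episode of $k=K+J(K+2)\le\bar k$ rounds for each leaf $v$. In round $K$ of the episode, the leaf receives the preactivation $y_v\rho$, with $\rho\le1/4$ chosen below. This signal takes $K+2$ rounds per level and reaches the root in round $k$.

At each node on its path, suppose that the signal arrives from child $j$. Block switch $i$ if $H_{ij}>0$, timing the control to the signal's arrival. Leave all other switches open.

At most two levels receive controls at a time. The total control thus has squared norm at most $2M\cdot200^2/K\le0.08X^2$. Together with the signal, and after division by $\lambda$, this gives $\|x_t\|\le X$. The inputs do not depend on the signs.

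Every unit has one scheduled round, and every connection advances the schedule by one. So the root is zero before round $k$, and different episodes do not interact.

*The margin.* Let $F(s)$ be the root's value when the leaf's preactivation is $s$. By Lemma 4, $F(0)=0$. At each node on the path, the derivative through switch $i$ has the same sign as $H_{ij}$. Therefore

$$F'(0)\ge\big(\lambda^{K+2}(1-27/K)\big)^J\ge A:=e^{-135J/\sqrt\tau}.$$

Here we used $\lambda\ge e^{-2/\tau}$, $K+2\le67\sqrt\tau$ and $1-27/K\ge e^{-1/\sqrt\tau}$.

Differentiating the recursion with respect to $s$ gives $\|h_t'\|\le1$ and $\|h_t''\|\le\|h_{t-1}''\|+1$. Hence $|F''|\le k$. With $\rho=A/k$,

$$\frac{A^2}{2k}\le y_vF(y_v\rho)\le1 .$$

*The regret.* Let the target be $y_v$ in the last round of episode $v$, and zero in every other round. Pad the sequence with zeros to length $T$.

Every learner has expected loss at least $1/2$ per episode, because $y_v$ is independent of everything seen before. Our network has loss at most $\frac12-A^2/(4k)$ per episode. Since $M^J>T/(M\bar k)$ and $J\le\ln T/\ln M$, the expected regret is at least

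$$\frac{M^JA^2}{4k}\ge\frac{T^{\,1-270/(\sqrt\tau\ln M)}}{4M\bar k^2}\ge\Gamma^{-C}\,T^{\,1-1080/q}.$$

For each learner, some fixed choice of the signs attains this value. $\blacksquare$

## Appendix H: Proof of Theorem 4

*A family of LSTMs.* Write $k=\tau\ge8$. Take a binary tree of depth $k$, with one unit and one input coordinate per node. Give the forget and input gates zero weights, so that both equal $1/2$.

For an internal node $v$ with children $v0$ and $v1$, the candidate value is

$$\tanh\big((1-2/k)(h_{v0}+h_{v1})\big).$$

The output gates of its children have logits $\pm\sqrt{2k}\,(\ln k)\,x_v$, so they sum to one. At a leaf $v$, the candidate is $\tanh(y_vx_v)$, where $y_v\in\{\pm1\}$. The root has output gate $1/2$, and $\vartheta$ selects the root. All weight norms are at most $2\sqrt k\ln k$.

Different nodes have disjoint pairs of children, and each pair of output gates has Euclidean norm at most one. Thus $c_{t-1}\mapsto c_t$ has Lipschitz constant at most $\frac12+\frac12(1-2/k)=1-1/k$.

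For each leaf $v$, repeat the following input $m=2k+1$ times. The leaf's coordinate is $\rho=k^{-1/2}$. The coordinates of its $k$ ancestors are $\pm(2k)^{-1/2}$, with signs chosen so that the gates on the path equal $k/(k+1)$. All other coordinates are zero. This input has norm at most one.

Cells off the path remain zero. Let $a_{j,t}\in[0,\rho]$ be $y_v$ times the cell at height $j$ on the path, and put $a_{-1,t}=\rho$. By (P3), with $\kappa=1-4/k$,

$$a_{j,t}\ge\tfrac12a_{j,t-1}+\tfrac12\kappa\,a_{j-1,t-1}.$$

Induction gives $a_{j,t}\ge\kappa^{j+1}\rho\,\Pr[\mathrm{Bin}(t,1/2)\ge j+1]$. For $j=k$ and $t=m$, the probability is $1/2$. The final output therefore has sign $y_v$ and magnitude at least

$$\kappa^{k+2}\rho/4\ge\Delta:=2^{-12}k^{-1/2}.$$

So this family realizes all $2^{2^k}$ sign patterns on $2^k$ fixed sequences, with margin $\Delta$.

*Counting SRNNs.* Consider SRNNs with $\|W\|\le1$ and $\|U\|,\|\vartheta\|\le\beta$, where $\beta\ge1$. Put $\Lambda=\ln(k\beta)$, and assume $\Lambda\le k$. Divide $U$ and $\vartheta$ by $\beta$, and multiply the inputs by $\beta$. This divides the output by $\beta$.

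Apply Theorem 1 and Lemma 2 with

$$\lambda=1,\quad X=\beta,\quad B=m\beta,\quad\delta=\frac1m,\quad\varepsilon=\frac{\Delta}{8\beta},\quad L=\ln\big(1+B\sqrt{2m}\big),\quad p=4L\sqrt{k/\Lambda}.$$

Both $L$ and $\ln(mB^2/\varepsilon)$ are $O(\Lambda)$. Hence

$$|S|\le m\Big(\frac{mB^2}{\varepsilon}\Big)^p\exp\Big(1+\frac{52mL^2}{p}\Big)\le\exp\big(C\sqrt k\,\Lambda^{3/2}\big).$$

Now apply Lemma 3 to the $T=2^k$ windows. After undoing the scaling, every such SRNN is within $\Delta/4$ of an expert from a fixed set $\mathcal E$ with

$$\ln|\mathcal E|\le\exp\big(C'\sqrt k\,\Lambda^{3/2}\big).$$

Take $\beta=\exp(ck^{1/3})$, with $c$ small and $k$ large. Then $\ln|\mathcal E|\le e^{k/2}<2^k\ln2$. So some sign pattern is produced by no expert.

If an SRNN were within $\Delta/2$ of the corresponding LSTM on all $2^k$ sequences, its expert would be within $3\Delta/4$ and would produce that pattern. This is a contradiction. $\blacksquare$
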